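# A Sharp Threshold for the Convergence of Finite-Averaging AIMD with Many Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In finite-averaging AIMD, agents share a divisible resource and back off with probabilities that depend on their average allocations over the last $T$ capacity events. For Lipschitz probabilities bounded away from zero, the ergodic averages are known to converge. We ask when the convergence is uniform in the number $n$ of agents. We consider one resource of capacity $n$ and nondecreasing $L$-Lipschitz probabilities with values in $[p,p+\delta]$, and we find an explicit constant $L_T<p$ such that convergence is uniform if $L<L_T$ and $\delta$ is small.

This constant is sharp when the reciprocal of the decrease factor $\beta$ is a Pisot number, as it is for the TCP value $\beta=1/2$. For every $T$, $p$, $\delta$ and $L>L_T$, we then construct two smooth strongly convex costs, independent of $n$, for which reaching a fixed small accuracy from the worst initial state takes $e^{\Theta(n)}$ capacity events. The same holds for any $\beta$ if the geometric distribution with parameter $p$ has entropy below $\log(1/\beta)$. If the entropy is above $\log(1/\beta)$ and $\beta$ avoids a set of Hausdorff dimension zero, then convergence is uniform for every $L$, once $\delta$ is small enough.

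## 1 Introduction

Many social choice problems require a large population to share a limited resource with almost no communication. The additive-increase and multiplicative-decrease (AIMD) algorithm [1] suits this task, because it needs only a one-bit signal when the capacity is reached. Wirth et al. [2] made it an optimization method by letting each agent back off with a probability computed from its cost and its average allocation. The method was extended to several resources in [3]. Its conditions for convergence do not involve the number of agents, so it is natural to hope that its speed does not either.

For averages over a finite window and one resource, unique ergodicity was proved in [2]. Alam, Wirth, Yu and Shorten [4] stated it for several resources, assuming that the drop probabilities are Lipschitz, strictly increasing and at least $\lambda_{\min}>0$. Ferraro et al. [5] pointed out an error in the contraction argument for coupled resources and proved the result for a synchronized variant. These arguments obtain contraction from the event that all $n$ agents back off together, whose probability is bounded below by $\lambda_{\min}^n$. To our knowledge, it was not known whether this exponential factor reflects the behavior of the algorithm.

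We show that it does. Our examples have one resource, two types of agents, and any prescribed window size. Their drop probabilities are smooth, strictly increasing and arbitrarily close to a constant. Nevertheless, the share of one type can stay at either of two separated levels for an exponentially long time. For nearly constant probabilities, we also find the exact Lipschitz constant at which this becomes possible, and it depends on the arithmetic of $\beta$. For example, with probabilities near $1/2$ and $T=1$, the critical constant is $3/7$ for $\beta=1/2$, and it is infinite for almost every $\beta>1/4$.

The mechanism is as follows. In a large population, the allocation of an agent may be concentrated near a set of very small length. A drop probability that increases only on this set is almost constant, yet it reacts at full slope when all allocations are slightly rescaled. More back-offs lead to a longer additive increase, which moves the allocations up this slope and causes more back-offs. Two stable levels appear when the gain of this loop exceeds one.

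The closest earlier examples are those of Baccelli et al. [6], [7], who found two stable regimes for TCP flows that switch on and off, with congestion in one regime and none in the other. Our agents are always active, the resource is congested in both regimes, and the optimization problem is strongly convex. For globally coupled maps, a bistable limit of well-behaved finite systems appears in [8], and collective effects of an irregular response to weak coupling appear in [9]. The single-agent distribution that we use belongs to a family studied in [10], [11]. In particular, its singularity for Pisot parameters is proved in [11].

## 2 Problem formulation

Consider $n$ agents that share one divisible resource of capacity $n$, so that the fair share is $1$ for every $n$. If the capacity is normalized to $1$ instead, a Lipschitz constant $L$ below becomes $nL$.

### 2.1 Notation and assumptions

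Fix a decrease factor $\beta\in(0,1)$, a base probability $p\in(0,1)$ and a window size $T\ge1$, and put $\rho=1-p(1-\beta)$. Let $\Sigma$ be the standard simplex in $\mathbb R^n$, and let $\mathbf x(k)\in n\Sigma$ be the allocation at the $k$th capacity event. For any sequence $u$, write
$$\bar u(k)=\frac1T\sum_{j=0}^{T-1}u(k-j).$$
The state is $\boldsymbol\xi(k)=(\mathbf x(k),\dots,\mathbf x(k-T+1))\in(n\Sigma)^T$. It carries the same information as the vector of partial averages in [4].

We write $|A|$ for Lebesgue measure and $\|\mu\|$ for the total variation norm of a signed measure. Positive constants $C,c$ may change from line to line. They never depend on $n$, on time, or on the initial state.

For $0<\delta\le1-p$, let $\mathcal L(\delta,L)$ be the set of nondecreasing $L$-Lipschitz functions from $\mathbb R_+$ to $[p,p+\delta]$.

**Assumption 1 (Cost function).** Agent $i$ has cost $f_i(u)=\int_0^u s\lambda_i(s)\,ds$, where $\lambda_i\in\mathcal L(\delta,L)$.

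Such a cost is strictly increasing and strongly convex on $\mathbb R_+$. The function $\lambda_i(u)=f_i'(u)/u$ is the drop probability of [4], with normalization factor $1$.

The algorithm of Section 3 has a unique invariant measure $\pi^T$. Let $\mathbf x^\pi$ be the mean allocation under $\pi^T$. We measure the error after $K$ events by
$$\mathcal E_n(K)=\sup_{\boldsymbol\xi(0)}\frac1n\Big\|\frac1K\sum_{k=0}^{K-1}\mathbb E\,\mathbf x(k)-\mathbf x^\pi\Big\|_1 .$$
Convergence is *uniform on* $\mathcal L(\delta,L)$ if $\mathcal E_n(K)\to0$ as $K\to\infty$, uniformly over $n$ and $\lambda_1,\dots,\lambda_n\in\mathcal L(\delta,L)$.

**Problem 1 (Critical constant).** Determine
$$L^*=\sup\{L:\text{ convergence is uniform on }\mathcal L(\delta,L)\text{ for some }\delta>0\}.$$

Define
$$L_T=p\left(1+\frac{(1-p)(1-\rho^T)}{(1+\beta)\,p\,T}\right)^{-1},\qquad \mathcal H(p)=-\log p-\frac{1-p}{p}\log(1-p).$$
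Here $\mathcal H(p)$ is the entropy of the geometric distribution with parameter $p$. A *Pisot number* is a real algebraic integer greater than $1$ whose other conjugates lie in the open unit disk. Every integer greater than $1$ is one. We will prove that

1. $L^*=L_T$ if $1/\beta$ is a Pisot number or $\mathcal H(p)<\log(1/\beta)$;
2. $L^*=\infty$ if $\mathcal H(p)>\log(1/\beta)$ and $\beta$ lies outside a fixed set of Hausdorff dimension zero.

## 3 Allocation algorithm and AIMD matrix

Between capacity events, all allocations grow at a common rate. At the $k$th event, agent $i$ multiplies its allocation by $\beta$ with probability $\lambda_i(\bar x_i(k))$, independently of the others. To realize these choices, let $U_i(k)$, $k\in\mathbb Z$, be independent uniform variables on $(0,1)$, and put $b_i(k)=\mathbf 1\{U_i(k)\le\lambda_i(\bar x_i(k))\}$. The AIMD matrix of [4] then acts by
$$x_i(k+1)=\beta^{b_i(k)}x_i(k)+(1-\beta)y(k),\qquad y(k)=\frac1n\sum_{j=1}^n b_j(k)x_j(k)\in[0,1].\tag{1}$$
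As in [2] and [4], an event at which nobody backs off is also counted. We call $y(k)$ the *input*. The agents interact only through it.

With several resources and separable costs, each resource follows (1) at its own capacity events. Our examples therefore also occur in the multi-resource model.

We first record that convergence is never slower than exponential in $n$.

**Proposition 1 (General upper bound).** *Let each $\lambda_i:\mathbb R_+\to[p,1]$ be $L$-Lipschitz. Then there is a unique invariant measure, and $\mathcal E_n(K)\le e^{Cn}/K$ with $C=C(\beta,p,T,L)$.*

*Proof.* An invariant measure exists because the chain is Feller on a compact space. Run two copies $\mathbf x,\mathbf x'$ with the same uniform variables, and put $\mathbf d=\mathbf x-\mathbf x'$. If their back-offs agree at time $k$, then
$$\|\mathbf d(k+1)\|_1\le\|\mathbf d(k)\|_1-2(1-\beta)\min(s_+,s_-),\qquad s_\pm=\sum_i b_i(k)d_i(k)^\pm .$$
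The entries of $\mathbf d$ sum to zero, so $\|\mathbf d(k)\|_1\min(s_+,s_-)\ge2s_+s_-$.

Let $\mathbb Q$ be the law of the pair when each step is conditioned on agreement. Under $\mathbb Q$, the common back-offs at a given step are conditionally independent, and each has probability at least $p$. The sums $s_+$ and $s_-$ involve disjoint sets of agents. Hence
$$\mathbb E_{\mathbb Q}\|\mathbf d(k)\|_1\le2n\big(1-(1-\beta)p^2\big)^k.$$
Since $1-s\ge e^{-s/p}$ on $[0,1-p]$, Jensen's inequality shows that the copies never disagree with probability
$$\mathbb E_{\mathbb Q}\prod_{k\ge0}\prod_i\big(1-|\lambda_i(\bar x_i(k))-\lambda_i(\bar x_i'(k))|\big)\ge\exp\Big(-\frac Lp\sum_{k\ge0}\mathbb E_{\mathbb Q}\|\bar{\mathbf d}(k)\|_1\Big)\ge e^{-Cn}.$$

A finite path without disagreement is no more likely than it is under $\mathbb Q$. So the expected sum of $\|\mathbf d(k)\|_1$ up to the first disagreement is at most $Cn$. Restarting after each disagreement gives $\sum_k\mathbb E\|\mathbf d(k)\|_1\le ne^{Cn}$. Both claims follow by starting the second copy from an invariant measure. ∎

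## 4 AIMD with a constant drop probability

We omit the agent index when only one agent is involved. Let $b^0(k)=\mathbf 1\{U(k)\le p\}$, so that $b^0(k)\le b(k)$. The *free process*
$$X(k)=(1-\beta)\sum_{l<k}\beta^{b^0(l+1)+\dots+b^0(k-1)}$$
is the stationary solution of $X(k+1)=\beta^{b^0(k)}X(k)+1-\beta$. Its marginal law $\nu$ is the law of $(1-\beta)\sum_{j\ge0}\beta^jG_j$, where the $G_j$ are independent and geometric on $\{1,2,\dots\}$ with parameter $p$. Thus $X\ge1$, $\mathbb EX=1/p$, and $X$ has an exponential moment.

The recursion gives
$$\operatorname{Cov}(X(0),X(j))=\frac{(1-\beta)(1-p)}{p^2(1+\beta)}\,\rho^{|j|}.$$
Averaging over the window, with $X$ and $\bar X$ taken at the same time, we obtain
$$p\,\mathbb E[X\bar X]=1/L_T.\tag{2}$$

We will also use the factors
$$\Pi(l,k)=\beta^{\sum_{l<j\le k-T}b^0(j)}\le1 .$$
The variable $\Pi(l,k)$ is independent of everything up to time $l$, and its mean is $\rho^{(k-l-T)^+}$.

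**Definition 1 (Thin and regular laws).** The law $\nu$ is *thin* if there is $a\in(0,1)$ with the following property. For every $\varepsilon>0$ there are $\sigma\in(0,\varepsilon)$ and at most $\sigma^{a-1}$ intervals of length $\sigma$ whose union has $\nu$-measure at least $1-\varepsilon$.

The law $\nu$ is *regular* if $\|\nu(\cdot+s)-\nu\|\le C|s|^a$ for some $a\in(0,1]$ and all $s$.

Both properties are invariant under invertible affine maps. The next lemma is a quantitative form of the singularity results in [11]. It follows the ideas of Erdős [12] and Garsia [13].

**Lemma 1 (Thin case).** *If $\mathcal H(p)<\log(1/\beta)$, or if $1/\beta$ is a Pisot number, then $\nu$ is thin.*

*Proof.* Put $Y=\sum_{j\ge0}\beta^jG_j$. Suppose first that $\mathcal H(p)<H'<\log(1/\beta)$. By the law of large numbers, with probability tending to one, $(G_0,\dots,G_{N-1})$ belongs to a fixed set of at most $e^{NH'}$ strings. With probability tending to one, the rest of the series is at most $N\beta^N$. Take $\sigma=N\beta^N$.

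Now let $\theta=1/\beta$ be a Pisot number, and let $e_m$ be the signed distance of $\theta^m$ from a nearest integer. Then $e_m\to0$ exponentially as $m\to\pm\infty$. Extend $(G_j)$ to an independent sequence indexed by $\mathbb Z$. Almost surely, as $k\to\infty$,
$$e^{2\pi i\theta^kY}-\exp\Big(2\pi i\sum_{j\in\mathbb Z}e_{k-j}G_j\Big)\to0 .$$
The second term is a stationary function of an independent sequence. Its mean is $c_0=\prod_m\mathbb Ee^{2\pi ie_mG_0}$. We have $c_0\ne0$, because $\sum|e_m|<\infty$ and the geometric characteristic function has no zeros.

Choose a power $\Theta\ge3$ of $\theta$, and put $t=|c_0|/4$. By the ergodic theorem,
$$\Psi_N(u)=\frac1N\sum_{j=1}^N\cos(2\pi\Theta^ju-\arg c_0)$$
satisfies $\Psi_N(Y)\to4t$ almost surely.

The positive function $\prod_{j=1}^N\big(1+t\cos(2\pi\Theta^ju-\arg c_0)\big)$ is at least $e^{Nt^2}$ on $\{\Psi_N\ge2t\}$. It equals $1$ plus terms whose frequencies have modulus greater than $1$. Its integral against any translate of $(\sin\pi u/\pi u)^2$ is therefore $1$. Hence $\{\Psi_N\ge2t\}$ meets each unit interval in measure at most $3e^{-Nt^2}$.

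Put $\sigma=t\Theta^{-N}/(2\pi)$. An interval of length $\sigma$ that meets $\{\Psi_N\ge3t\}$ lies in $\{\Psi_N\ge2t\}$. So $O(Ne^{-Nt^2}/\sigma)$ intervals of a $\sigma$-grid cover $\{\Psi_N\ge3t\}\cap[0,N]$. This set contains $Y$ with probability tending to one. ∎

For the opposite case we use two published results. There is a set $E\subset(0,1)$ of Hausdorff dimension zero with the following properties. Let $\beta\notin E$ and $q\ge2$. Let $B_j$ be independent and identically distributed with support $\{0,\dots,q-1\}$, and let $\mu$ be the law of $\sum_j\beta^jB_j$.

- For some $a'\in(0,1]$, the Fourier transform satisfies $|\hat\mu(\omega)|\le C|\omega|^{-a'}$ [14, Proposition 2.3].
- If the entropy of $B_0$ exceeds $\log(1/\beta)$, then $\mu$ has a density in $L^r$ for some $r>1$ [15, Theorem A].

**Lemma 2 (Regular case).** *If $\beta\notin E$ and $\mathcal H(p)>\log(1/\beta)$, then $\nu$ is regular.*

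*Proof.* Write $G_j-1=B_j+qB_j'+2qB_j''$, with $0\le B_j<q$ and $B_j'\in\{0,1\}$. The three variables are independent. For large $q$, the entropy of $B_j$ exceeds $\log(1/\beta)$. So $\sum\beta^jB_j$ has a compactly supported density $\varphi\in L^r$, and the law $\mu'$ of $\sum\beta^jB_j'$ has Fourier decay with some exponent $a'$.

The function $\varphi\mathbf 1\{\varphi\le R\}$ has $L^2$ norm at most $\sqrt R$, and the rest of $\varphi$ has $L^1$ norm $O(R^{1-r})$. By Plancherel's theorem and compact support, a translation by $|s|\le1$ changes $\varphi*\mu'$ in $L^1$ by
$$O\big(\sqrt R\,|s|^{a'}+R^{1-r}\big).$$
Take $R=|s|^{-a'}$. Convolution with the remaining factor does not increase this bound. ∎

## 5 Convergence analysis

### 5.1 Exponentially slow convergence

Assume that $\nu$ is thin with exponent $a$ and that $L>L_T$. Fix $L'\in(L_T,L)$, $\kappa\in(0,1/2)$ and $\gamma>1$ with $(1-\kappa)L'/L_T>\gamma$. In this subsection, $O(\cdot)$ and $o(\cdot)$ refer to a scale $\sigma\to0$.

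We first construct a staircase function $h$. The function $F$ in the next lemma will describe how a relative change $z$ in past inputs changes the next input.

**Lemma 3 (Two trapping intervals).** *There are $C_0,c>0$ such that the following holds for arbitrarily small $\sigma$, with $\delta_1=C_0\sigma^a$. There are a number $\eta\ge c/\log(1/\sigma)$ and a $C^\infty$ function $h:\mathbb R_+\to[0,\delta_1-\sigma^2]$ with $0\le h'\le pL'$, such that*
$$F(z)=(1-\kappa)\,\mathbb E\big[X\big(h((1+z)\bar X)-h(\bar X)\big)\big]$$
*satisfies*
$$F(z_1)\ge z_1+\eta r,\qquad F(z_2)\le z_2-\eta r\tag{3}$$
*for two intervals $[z_1,z_2]$. One has the form $[r,2r]$ and the other the form $[-2r,-r]$, each with its own $r\in[\sigma,\delta_1/p]$.*

*Proof.* The variable $\bar X(0)$ is one of $2^{T-1}$ affine functions of $X(1-T)$, each with slope at most $1$. By (2) and thinness, there is a fixed $R$ such that, for arbitrarily small $\sigma$, some union $A$ of at most $2^{T-1}\sigma^{a-1}$ intervals of length $\sigma$ satisfies
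$$(1-\kappa)pL'\,\mathbb E\big[X\bar X\,\mathbf 1\{\bar X\in A,\ \bar X\le R\}\big]>\gamma .$$
Choose a smooth $h_0$ with $h_0(0)=0$ and $0\le h_0'\le pL'$. Require $h_0'=pL'$ within distance $R\sigma$ of $A$, and $h_0'=0$ beyond distance $2R\sigma$. Then $h_0\le\delta_1-\sigma^2$ for a suitable $C_0$.

Define $F_0$ like $F$, with $h_0$ in place of $h$. Then $F_0(z)/z>\gamma$ for $z=\pm\sigma$, while $|F_0|\le\delta_1/p$. Let $J=O(\log(1/\sigma))$ be the least integer with $2^J\sigma\ge\delta_1/p$. Consider the $2J+2$ ratios $F_0(z)/z$ at $z=\pm2^j\sigma$, $0\le j\le J$. Some $\gamma'\in(1,\gamma)$ is at distance at least $(\gamma-1)/(4J+6)$ from all of them.

For each sign, the ratio exceeds $\gamma'$ at $j=0$ and is at most $1$ at $j=J$. It therefore passes from above $\gamma'$ to below $\gamma'$ between some $j$ and $j+1$. Take $r=2^j\sigma$, $h=h_0/\gamma'$ and $\eta=(\gamma-1)/(\gamma(4J+6))$. ∎

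The function $F$ ignores the effect of $h$ on an agent's own back-offs, and it assumes a constant input. We now remove both simplifications. Choose $N=O(\log(1/\sigma))$ with $2\rho^{N+1-T}/p\le\sigma^5$, and put $M=\lceil4/a\rceil N$.

Define a reference trajectory by $V(l)=X(l)$ for $l\le-M$ and
$$V(l+1)=\beta^{b'(l)}V(l)+1-\beta,\qquad b'(l)=\mathbf 1\{U(l)\le p+h(\bar V(l))\},\qquad -M\le l<0 .$$
Then $1\le V\le X$. Put $m_0=\mathbb E[V(0)h(\bar V(0))]$, so that $0\le m_0\le\delta_1/p$.

Let $I=[z_1,z_2]$ be either interval of Lemma 3. Call a sequence $v(l)$, $-M-T<l\le0$, *admissible* if $0\le v\le2X$ and, for $-M\le l<0$,
$$v(l+1)=\beta^{b(l)}v(l)+(1-\beta)(1+z(l)),\qquad b(l)=\mathbf 1\{U(l)\le p+h(\bar v(l))+\varepsilon(l)\},\tag{4}$$
with some $z(l)\in I$ and $\varepsilon(l)\in[0,\sigma^2]$. These numbers may depend on the uniform variables in any way.

**Lemma 4 (Response of one agent).** *For small $\sigma$, there are functions $\Phi_1,\Phi_2$ of $(U(l))_{l<0}$, bounded in modulus by $CX(0)$, such that every admissible $v$ satisfies $\Phi_1\le v(0)h(\bar v(0))\le\Phi_2$, and*
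$$(1-\kappa)(\mathbb E\Phi_1-m_0)\ge z_1+\frac{\eta r}2,\qquad(1-\kappa)(\mathbb E\Phi_2-m_0)\le z_2-\frac{\eta r}2 .$$

*Proof.* Put $Z(l)=2\Pi(l-N-1,l)X(l-N)$, so that $\mathbb EZ(l)\le\sigma^5$. Suppose that $N-M\le l\le0$ and that $b=b'$ at the times $l-N,\dots,l-1$. Unrolling the two recursions gives
$$(1+z_1)V(j)-Z(l)\le v(j)\le(1+z_2)V(j)+Z(l),\qquad l-T<j\le l.\tag{5}$$
If also $Z(l)\le\sigma^2$ and $l<0$, then the thresholds that define $b(l)$ and $b'(l)$ differ by at most $(3L+1)r\bar X(l)$.

Divide the times $-M,\dots,-1$ into $M/N$ consecutive blocks of length $N$. Let $\mathcal D$ be the union of three events:

- Every block contains a time with $p<U(l)\le p+\delta_1$. This has probability at most $(N\delta_1)^{M/N}\le\sigma^3$.
- $Z(l)>\sigma^2$ for some $N-M\le l\le0$. This has probability at most $M\sigma^3$.
- $|U(l)-p-h(\bar V(l))|\le(3L+1)r\bar X(l)$ for some $-M\le l<0$. This has probability $O(Mr)$, since $U(l)$ is independent of $(\bar V(l),\bar X(l))$.

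Thus $\mathbb P(\mathcal D)=O(Mr)$. Since $X(0)\le N+Z(0)$, we get $\mathbb E[X(0)\mathbf 1_{\mathcal D}]=O(M^2r)$.

Outside $\mathcal D$, there is a block on which $b=b^0=b'$. By induction, $b=b'$ at all later negative times, so (5) holds at $l=0$ with $Z(0)\le\sigma^2$. We may therefore take
$$\Phi_1=V(0)h((1+z_1)\bar V(0))-\Xi,\qquad\Phi_2=V(0)h((1+z_2)\bar V(0))+\Xi,$$
where $\Xi=X(0)(3\delta_1r+L\sigma^2+2\delta_1\mathbf 1_{\mathcal D})$. On $\mathcal D$ the required bounds hold because $0\le h\le\delta_1$. Moreover,
$$\mathbb E\Xi=O(\delta_1M^2r+\sigma^2)=o(\eta r).$$

Extend $b'$ by $b^0$ before time $-M$. The law of $b'$ has density $1+O(\delta_1M)$ with respect to that of $b^0$, and $V$ is the same function of $b'$ as $X$ is of $b^0$. The integrand that defines $F(z)$ has a constant sign. Hence, for $j=1,2$,
$$(1-\kappa)(\mathbb E\Phi_j-m_0)=(1+O(\delta_1M))F(z_j)+o(\eta r).$$
Since $F$ is nondecreasing, (3) gives $|F(z_j)|\le2r$. Finally $\delta_1M=o(\eta)$, so the claim follows from (3). ∎

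**Theorem 1 (Exponential lower bound).** *Let $\nu$ be thin, $L>L_T$ and $0<\delta\le1-p$. There are strictly increasing $C^\infty$ functions $\lambda_{\mathcal A},\lambda_{\mathcal B}\in\mathcal L(\delta,L)$ and positive constants $\kappa,s,g,c,k_0,K_0$ such that the following holds for all large $n$.*

*Let a set $\mathcal A$ of $\lceil\kappa n\rceil$ agents use $\lambda_{\mathcal A}$, and let the set $\mathcal B$ of the others use $\lambda_{\mathcal B}$. Let $S(k)$ be the average of $x_i(k)$ over $i\in\mathcal A$. Then there are initial states $\boldsymbol\xi^+$ and $\boldsymbol\xi^-$ with*
$$\mathbb P_{\boldsymbol\xi^\pm}\big(\pm(S(k)-s)\ge g\ \text{ for all }k_0\le k\le e^{cn}\big)\ge1-e^{-cn}.\tag{6}$$
*In particular, $\mathcal E_n(K)\ge\kappa g/2$ for $K_0\le K\le e^{cn}$.*

*Proof.* Take a small $\sigma$ from Lemma 3, and put
$$y^*=\frac p{1-(1-\kappa)m_0},\qquad\lambda_{\mathcal A}(u)=p+\frac{\sigma^2u}{1+u},\qquad\lambda_{\mathcal B}(u)=\lambda_{\mathcal A}(u)+h(u/y^*).$$
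Then $p\le y^*\le p+O(\delta_1)$. Both functions are $(L'+\sigma^2)$-Lipschitz with values in $[p,p+\delta_1]$, so they belong to $\mathcal L(\delta,L)$. Fix either interval $I$ of Lemma 3.

*Initial state.* We first choose the state at random, using the uniform variables with negative times. For $i\in\mathcal B$, put $v_i(l)=X_i(l)$ for $l\le-M$, and run (4) up to time $0$ with $z(l)=z_1$ and $\varepsilon(l)=0$. For $-T<l\le0$, put $x_i(l)=y^*v_i(l)$, and divide the remaining capacity equally among $\mathcal A$.

We have $v_i\le(1+2r)X_i$ and $(1-\kappa)(1+2r)y^*/p<1$. By the Chernoff bound, the remaining capacities are nonnegative except with exponentially small probability. In the exceptional case, give every agent the allocation $1$ and count the trial as a failure. In all cases $x_i(0)\le X_i(0)/\kappa$, so (1) gives
$$x_i(k)\le X_i(k)/\kappa\qquad\text{for all }i\text{ and }k\ge0.\tag{7}$$

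*Concentration.* Let $\Phi_{j,i}(k)$ be $\Phi_j$ evaluated on $(U_i(k+l))_{l<0}$. There is $c'>0$ such that, for large $n$ and each $k\ge0$, the following inequalities hold with probability at least $1-e^{-c'n}$:
$$\Big|\frac1n\sum_{i\in\mathcal B}\Phi_{j,i}(k)-(1-\kappa)\mathbb E\Phi_j\Big|\le\sigma^2\qquad(j=1,2),\tag{8}$$
$$\Big|\frac1n\sum_{i\in\mathcal C}\big(b_i(k)-\lambda_i(\bar x_i(k))\big)x_i(k)\Big|\le\sigma^2\qquad(\mathcal C=\mathcal A,\mathcal B).\tag{9}$$
Inequality (8) is the Chernoff bound. For (9), apply Hoeffding's inequality, conditionally on the past, to the terms with $x_i(k)\le R'$. By (7), the other terms contribute at most $(\kappa n)^{-1}\sum_iX_i(k)\mathbf 1\{X_i(k)>\kappa R'\}$. For a large constant $R'$, this has mean below $\sigma^2/4$, and the Chernoff bound applies again.

For a small $c>0$, a union bound shows that, with probability at least $1-e^{-cn}$, the initial trial succeeds and (8) and (9) hold for all $k\le e^{cn}$. We work on this event.

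*Trapping.* For $k\ge0$, put $z(k)=y(k)/y^*-1$ and $v_i(k)=x_i(k)/y^*$. Suppose that $z(l)\in I$ for all $-M\le l<k$. Then $v_i\le2X_i$ up to time $k$ for $i\in\mathcal B$, and $v_i$ is admissible after a time shift by $k$. From (9) and $\sum_ix_i(k)=n$, we obtain
$$y(k)=p+\frac{y^*}n\sum_{i\in\mathcal B}v_i(k)h(\bar v_i(k))+O(\sigma^2).$$
By the definition of $y^*$, this says that
$$z(k)=\frac1n\sum_{i\in\mathcal B}v_i(k)h(\bar v_i(k))-(1-\kappa)m_0+O(\sigma^2).$$
Since $\sigma^2=o(\eta r)$, Lemma 4 and (8) give $z(k)\in I$. By induction, this holds for all $k\le e^{cn}$.

*Separation.* Put $s=y^*/p$. By (1) and (9),
$$S(k+1)-s=\rho\,(S(k)-s)+(1-\beta)y^*z(k)+O(\sigma^2).$$
Here $0\le S(k)\le1/\kappa$, and $\pm z(k)\ge\sigma$ according to the choice of $I$. Hence $\pm(S(k)-s)\ge g:=\sigma/2$ after a constant number $k_0$ of steps.

The random initial state is independent of the uniform variables with nonnegative times. So some deterministic initial state satisfies (6). For large $K_0$ and $K_0\le K\le e^{cn}$, the expected time averages of $S$ from the two states differ by at least $g$. One of them is at least $g/2$ from the stationary mean, which gives the last claim. ∎

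### 5.2 Convergence uniform in the number of agents

We will compare each agent with a stationary process $w$ that has a constant input $y$:
$$w(k+1)=\beta^{\tilde b(k)}w(k)+(1-\beta)y,\qquad\tilde b(k)=\mathbf 1\{U(k)\le\lambda(\bar w(k))\}.\tag{10}$$
As usual, $U(k)$ is independent of the past. When $\nu$ is regular, we must show that a small perturbation $\lambda$ cannot concentrate $w$ on a small set. The proof reveals only as much of the past as each decision needs, an idea used for perfect simulation in [16].

**Lemma 5 (Persistence of regularity).** *Let $\nu$ be regular. For every $L$ and $\varepsilon>0$ there is $\delta_0>0$ with the following property. If $\delta\le\delta_0$, $\lambda\in\mathcal L(\delta,L)$, $y\in[p,1]$ and $w$ is a stationary solution of (10), then $\mathbb P(\bar w(0)\in A)\le\varepsilon$ for every Borel set with $|A|\le\delta_0$.*

*Proof.* The variable $\bar w(0)$ is one of $2^{T-1}$ affine functions of $w(1-T)$, each with slope at least $1/T$. So it suffices to treat $w(0)$, and by inner regularity we may take $A$ compact. Rescale so that the additive increment $(1-\beta)y$ is $1$. The drop probability remains $L$-Lipschitz, and lengths change by a bounded factor.

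*Epochs.* Number the back-offs at nonnegative times by $0,1,2,\dots$. Epoch $j$ consists of the events after back-off $j-1$, up to and including back-off $j$. Let $g_j$ be its length, and let $Y_j$ be the allocation just after back-off $j$. The allocations in epoch $j$ are $Y_{j-1}+1,\dots,Y_{j-1}+g_j$, and $Y_j=\beta(Y_{j-1}+g_j)$.

Given the past, $g_j\ge t$ has probability at most $(1-p)^{t-1}$. Counting visits to $A$ and using stationarity gives
$$\mathbb P(w(0)\in A)\le\frac1p\limsup_{J\to\infty}\sup_t\mathbb P(Y_J+t\in A).\tag{11}$$

Generate each epoch from its own independent sequence of uniform variables. Call it *marked* if the first of these that is at most $p+\delta$ exceeds $p$. This has probability at most $\delta/p$. The length of an unmarked epoch does not depend on the past, and it is geometric with parameter $p+\delta$. Write this length as $1+B_j+qB_j'$ with $0\le B_j<q$, where $q$ is fixed below. The variables $B_j$ and $B_j'$ are independent.

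*Revealing few digits.* Fix $J$. Reveal the history up to back-off $0$, all marks, the uniform variables of the marked epochs, and all $B_j'$. Then process the marked epochs $j\le J$ in increasing order. Let $D_j$ be the least $d\ge T$ such that $g_j$ is the same for all values of the digits $B_i$ with $i<j-d$, when the lengths of the other earlier epochs are held fixed. Reveal the digits $B_i$ with $j-D_j\le i<j$. For unmarked epochs, put $D_j=0$.

Both $D_j$ and $g_j$ are determined by the digits just revealed and by what was known before. So, conditionally on everything revealed, the hidden digits are still independent with their original law.

For $d\ge T$, changing the digits before $j-d$ in this way changes every drop probability in epoch $j$ by at most $C\beta^d$. This alters $g_j$ only if a uniform variable used in the epoch lies within $C\beta^d$ of its threshold. The expected length of the epoch is at most $1/p$. Hence, for all $d\ge0$,
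$$\mathbb P(D_j>d\mid\text{earlier epochs})\le\min(\delta/p,\ C\beta^d),$$
where $C$ depends on $q$ but not on $\delta$. Thus $(D_j)$ is stochastically dominated by an independent, identically distributed sequence whose mean tends to $0$ with $\delta$.

Among the last $N$ epochs, at most $2\sum_{J-N<j\le J}D_j$ are marked or have a revealed digit. Fix $\tau>0$. By the maximal ergodic inequality, this number is at most $\tau N$ for all $N\le J$, except on an event whose probability tends to $0$ with $\delta$, uniformly in $J$. Outside that event, the conditional law $\mu$ of $Y_J$ is a translate of the law of
$$\sum_{i\in\mathcal S}\beta^iB_{J+1-i},$$
where $\mathcal S\subset\{1,\dots,J\}$ omits at most $\tau N$ elements of $\{1,\dots,N\}$ for each $N\le J$.

*Deconvolution.* The law of $G_0-1$ has generating function $p/(1-(1-p)z)$. It therefore has a convolution inverse, which is a signed measure of norm at most $2/p$. For large $q$ and small $\delta$, the law of a digit is close to that of $G_0-1$ in total variation. It then equals that law convolved with a signed measure of norm at most $1+\tau$.

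Let $\mu_N$ be the law of the displayed sum restricted to $i\le N$, and let $\nu_N$ be the law of $\sum_{i=1}^N\beta^i(G_i-1)$. It follows that
$$\mu_N=\chi_N*\nu_N,\qquad\|\chi_N\|\le(1+\tau)^N(2/p)^{\tau N}\le\beta^{-aN/4}.$$
Here $a$ is the regularity exponent of $\nu$. We choose $\tau$ to make the last inequality hold, and then we choose $q$.

Let $K_N$ be the uniform law on $[0,\beta^{N/2}]$, and put $\psi_N=K_N-K_{N-1}$. Adding or removing an independent nonnegative term of mean $O(\beta^N)$ changes a convolution with $\psi_N$ by $O(\beta^{N/2})$ in norm. Regularity of $\nu$ therefore gives $\|\nu_N*\psi_N\|\le C\beta^{aN/2}$, and hence $\|\mu*\psi_N\|\le C\beta^{aN/4}$ for $N\le J$.

Put $A_J=A+[0,\beta^{J/2}]$. Summing over $N_0<N\le J$, we obtain
$$\mu(A-t)\le(\mu*K_J)(A_J-t)\le\beta^{-N_0/2}|A_J|+C\beta^{aN_0/4}.$$
Since $A$ is compact, $|A_J|\to|A|$. The lemma follows from (11) by taking $N_0$ large and then $\delta_0$ small. ∎

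The next proof uses the usual coupling with independent copies from the theory of propagation of chaos [17].

**Theorem 2 (Uniform convergence).** *Suppose that $L<L_T$, or that $\nu$ is regular and $L$ is arbitrary. There are $\delta,C,c>0$ such that, for all $n$, all $\lambda_1,\dots,\lambda_n\in\mathcal L(\delta,L)$, all initial states and all $k\ge0$,*
$$\frac1n\|\mathbb E\,\mathbf x(k)-\mathbf x^\pi\|_1\le C\big(e^{-ck}+n^{-1/2}\big).$$

*Proof.* *Independent comparison processes.* Take $\delta$ with $p+\delta/p\le1$. Consider the $n$-tuples $(\mu_i)$ of laws of windows in $\mathbb R_+^T$ whose coordinates are each stochastically dominated by $X$. They form a convex, weakly compact set. Advance each $\mu_i$ by one step of (10), with $\lambda=\lambda_i$ and
$$y=p+\frac1n\sum_i\mathbb E_{\mu_i}\big[(\lambda_i(\bar w)-p)w\big]\in[p,\ p+\delta/p].\tag{12}$$
This maps the set into itself, and it is continuous by uniform integrability. The Schauder–Tychonoff theorem gives a fixed point. Let $y^*$ be its input.

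We obtain independent two-sided stationary solutions $w_i$ of (10), which we realize together with the variables $U_i(k)$ that drive (1). Unrolling (10) gives $p\le w_i\le y^*X_i$.

*The gain.* Put
$$\Lambda_i(u)=\sup_{u'\ne u}\frac{|\lambda_i(u')-\lambda_i(u)|}{|u'-u|}\le L,\qquad\Gamma=y^*\max_i\mathbb E\big[X_i\bar X_i\Lambda_i(\bar w_i)\big].$$
If $L<L_T$, then (2) gives $\Gamma\le(1+\delta/p^2)L/L_T$.

If $\nu$ is regular, we use $\int|\lambda_i'|\le\delta$. The Hardy–Littlewood maximal inequality gives $|\{\Lambda_i>\sqrt\delta\}|\le3\sqrt\delta$. Lemma 5 and the Cauchy–Schwarz inequality then show that $\Gamma\to0$ as $\delta\to0$.

In both cases, for all small $\delta$, the number $\Gamma$ is bounded by a constant less than $1$, uniformly in $n$ and the $\lambda_i$.

*Error recursions.* Put
$$\Delta_i=|x_i-w_i|,\qquad D_i=w_i\mathbf 1\{b_i\ne\tilde b_i\},\qquad\zeta=|y-y^*|\le1,$$
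where $y=y(k)$ is again the input in (1). Let
$$d_1(k)=\frac1n\sum_i\mathbb E\Delta_i(k),\qquad d_2(k)=\frac1n\sum_i\mathbb ED_i(k),\qquad d_3(k)=\mathbb E\zeta(k),$$
and put $\varepsilon_k=\rho^{k/2}+n^{-1/2}$. From (1) and (10),
$$\Delta_i(k+1)\le\beta^{b_i^0(k)}\Delta_i(k)+(1-\beta)\big(D_i(k)+\zeta(k)\big).\tag{13}$$
Taking expectations and iterating gives
$$d_1(k)\le\sum_{j=1}^k\rho^{j-1}(d_2+d_3)(k-j)+C\varepsilon_k.\tag{14}$$

Given the past, $y(k)$ has mean $p+\frac1n\sum_i(\lambda_i(\bar x_i(k))-p)x_i(k)$ and standard deviation at most $\|\mathbf x(k)\|_2/n$. The latter has expectation at most $C\varepsilon_k$, because
$$x_i(k)\le\beta^{b_i^0(0)+\dots+b_i^0(k-1)}x_i(0)+X_i(k).$$
Replacing $x_i$ by $w_i$ in the conditional mean costs at most $\delta d_1(k)+d_2(k)$ in expectation. By (12) and independence, the result has mean $y^*$ and variance at most $C/n$. Thus
$$d_3(k)\le d_2(k)+\delta d_1(k)+C\varepsilon_k.\tag{15}$$

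It remains to bound $d_2$. For $l<k$, put
$$W_i(l,k)=\frac{1-\beta}T\sum_{t=\max(l+1,\,k-T+1)}^k\beta^{b_i^0(l+1)+\dots+b_i^0(t-1)}.$$
Then $W_i(l,k)\le\Pi_i(l,k)$ and $\sum_{l<k}W_i(l,k)=\bar X_i(k)$. For $k\ge T$, unrolling (13) shows that $|\lambda_i(\bar x_i(k))-\lambda_i(\bar w_i(k))|$ is at most
$$L\Pi_i(-1,k)\Delta_i(0)+\sum_{l=0}^{k-1}\min\{\delta,\ L\Pi_i(l,k)D_i(l)\}+\sum_{l=0}^{k-1}\Lambda_i(\bar w_i(k))W_i(l,k)\zeta(l).$$
To bound $d_2(k)$, multiply by $w_i(k)$, take expectations and average over $i$. By the Cauchy–Schwarz inequality, the first term contributes at most $C\rho^{k/2}$.

In the first sum, put $j=k-l$. We have $w_i(k)\le\Pi_i(l,k)w_i(l)+j$ and $w_i(l)\ge p$. So the $l$th term, multiplied by $w_i(k)$, is at most both
$$\delta(1+j/p)D_i(l)\qquad\text{and}\qquad(1+jL)\Pi_i(l,k)D_i(l).$$
It contributes at most $u_jd_2(k-j)$, where
$$u_j=\min\{\delta(1+j/p),\ (1+jL)\rho^{(j-T)^+}\}.$$
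By dominated convergence, $\sum_ju_j\to0$ as $\delta\to0$.

In the second sum, the coefficient of $\zeta(l)$ becomes $\frac1n\sum_iw_i(k)\Lambda_i(\bar w_i(k))W_i(l,k)$. This is an average of independent variables. Its mean $\omega_j$ depends only on $j$ and satisfies $\omega_j\le C\rho^{j/2}$ and $\sum_j\omega_j\le\Gamma$. Its variance is at most $C\rho^{j/2}/n$. Since $\zeta\le1$, we conclude that
$$d_2(k)\le\sum_{j=1}^k\big(u_jd_2(k-j)+\omega_jd_3(k-j)\big)+C\varepsilon_k.\tag{16}$$
This also holds for $k<T$, because $d_2\le1/p$.

*Conclusion.* By (14)–(16), the sequence $d=\max(d_2,d_3)$ satisfies
$$d(k)\le\sum_{j=1}^k\alpha_jd(k-j)+C\varepsilon_k,\qquad\alpha_j=u_j+\omega_j+2\delta\rho^{j-1}.$$
For small $\delta$, the sum $\sum_j\alpha_j$ is bounded by a constant less than $1$, and $\alpha_j\le C\rho^{j/2}$. So, for a small $c>0$, the sum $\sum_j\alpha_je^{cj}$ is also bounded by a constant less than $1$. Induction gives $d(k)\le C(e^{-ck}+n^{-1/2})$, and (14) gives the same bound for $d_1(k)$.

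Thus $\frac1n\|\mathbb E\,\mathbf x(k)-\mathbb E\,\mathbf w(0)\|_1\le C(e^{-ck}+n^{-1/2})$ from every initial state. Averaging over $\pi^T$ and letting $k\to\infty$ gives $\frac1n\|\mathbf x^\pi-\mathbb E\,\mathbf w(0)\|_1\le Cn^{-1/2}$. The theorem follows. ∎

### 5.3 The critical constant

**Theorem 3 (Sharp threshold).** *Let $\beta,p\in(0,1)$ and $T\ge1$. Then $L^*\ge L_T$, and the following hold.*

1. *If $1/\beta$ is a Pisot number or $\mathcal H(p)<\log(1/\beta)$, then $L^*=L_T$. Moreover, for every $L>L_T$ and $0<\delta\le1-p$, there is a population with two fixed smooth costs satisfying Assumption 1 for which the time needed for $\mathcal E_n$ to remain below any sufficiently small fixed tolerance is $e^{\Theta(n)}$.*
2. *If $\mathcal H(p)>\log(1/\beta)$ and $\beta$ lies outside the zero-dimensional set $E$, then $L^*=\infty$.*

*Proof.* Whenever Theorem 2 applies, it and Proposition 1 give
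$$\mathcal E_n(K)\le\min\big\{C(K^{-1}+n^{-1/2}),\ e^{Cn}/K\big\}.$$
The right side tends to $0$ as $K\to\infty$, uniformly in $n$. This proves $L^*\ge L_T$ and, with Lemma 2, part 2. Under the hypotheses of part 1, Lemma 1 and Theorem 1 give the exponential lower bound, and hence $L^*\le L_T$. Proposition 1 gives the matching upper bound. ∎

## 6 Conclusion

Under the hypotheses of Alam et al. [4], the ergodic property of finite-averaging AIMD cannot be strengthened to a convergence time that is subexponential in the number of agents. For $\beta=1/2$, this remains true with one resource, any fixed window, and $p$-Lipschitz drop probabilities that are arbitrarily close to $p$. For nearly constant nondecreasing probabilities, a Lipschitz constant below $L_T$ restores uniform convergence, and at $\beta=1/2$ no larger constant does.

The lower bound is asymptotic in $n$. Its gap $g$ and rate $c$ depend on $\beta,p,T,L,\delta$ and may be very small. The upper bounds cover several resources only when the costs are separable. For $1/\beta$ not a Pisot number, we have not determined $L^*$ when $\mathcal H(p)=\log(1/\beta)$, or when $\mathcal H(p)>\log(1/\beta)$ and $\beta\in E$.
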